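# Replay Is All or Nothing in Hierarchical Lifelong Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modular architecture of Deng, Fryer, Juba, Panigrahy and Wang learns $N$ randomly interleaved tasks, arranged in an unknown hierarchy of height $\ell$, in about $\ell MN$ steps, where $M$ examples suffice to train one module. We show that the factor $\ell$ is necessary, up to a logarithm, unless the learner can store the training data of essentially every task. For an explicit, efficiently learnable class of modules, memory just above the size of the full replay buffer allows $O(MN)$ steps. With any fixed smaller fraction of that memory, every algorithm needs $\Omega(\ell MN/\log N)$ steps. We also determine the tradeoff between memory and steps below this threshold. The lower bounds are unconditional and allow unlimited computation.

## 1 Introduction

How much should a learner remember of lessons it is not yet ready for? When tasks build on one another but arrive in random order, many examples come before their prerequisites have been mastered. Architecture v1 of Deng et al. [1] lets such examples go. It learns one level of the hierarchy at a time, trying every set of at most $d$ trained modules as the prerequisites of each remaining task. This takes about $\ell MN$ steps and up to $O(N^{d+1})$ candidate modules.

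Alternatively, a learner could store $M$ inputs of $n$ bits for every task and replay them as prerequisites become available. This takes about $MN$ steps and $NMn$ bits. One might expect half of this memory to give most of the benefit, as it does when the dependencies are known.

In this work, we prove that this expectation fails when the dependencies must be discovered. We construct modules that can be trained in polynomial time, from $O(M)$ examples and in $O(W)$ bits of working memory. For every fixed $\gamma>0$, the optimal number of steps with $S$ bits of memory is as follows.

| Memory | Steps |
|---|---|
| $W\lesssim S\le(1-\gamma)NMn$ | $\Theta\big(MN(\ell+N^{d+1}W/S)\big)$, up to a factor $\log N$ in the first term |
| $S\ge(1+\gamma)NMn$ | $\Theta(MN)$ |

Thus the step bound of v1 is essentially optimal among all learners below the replay threshold. This holds even for parameters where all of v1's candidates together occupy less space than one input. The second term shows that keeping too few candidates turns the $N^d$ search for prerequisites into a cost in examples.

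Teaching a circuit through its subconcepts goes back to Rivest and Sloan [2], whose teacher supplies the order. The memory lower bounds for continual learning in [3, 4] concern tasks presented consecutively, in a limited number of passes. Here the stream is i.i.d., so every task keeps returning.

For i.i.d. streams, Raz [5] and Garg, Raz and Tal [6] prove that certain classes require either large memory or exponentially many examples. Our hierarchies are learnable in small memory from polynomially many examples, and our threshold requires the exact leading constant in the memory bound. Our search term resembles the tradeoffs for finding a hidden coordinate or correlation [7, 8]. We know of no earlier lower bound for the factor $\ell$ or the threshold.

### 1.1 Overview of the argument

Each module adds an extractor output and a secret polynomial to its prerequisites' outputs. The polynomials conceal the extractor seeds while too few examples are stored. The extractor makes a label useless once its input is forgotten.

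These properties let us replace an arbitrary $S$-bit learner by a player who stores about $S$ bits of raw input blocks. We then show that this player cannot concentrate its buffer on the tasks that come next.

The replacement is in the spirit of simulations of parity learners by systems of linear equations [5, 9]. It also resembles the theorem of Guan, Wichs and Zhandry [10] that an adversary with limited storage can do little better than retain some ciphertexts in full. We need a version that holds throughout a stream while secrets are gradually learned. We borrow Trevisan's extractor [11], its use against bounded storage [12], extraction from correlated sources [13], and the presampling idea of fixing predictable coordinates [14].

## 2 Extractors review

Fix constants $d\ge1$, $\gamma\in(0,1/2]$ and $A\ge2$. The large constant $C$ and all implicit constants may depend on them. Let $N$ be sufficiently large, put $K=\sum_{i\le d}\binom Ni$, and take any integers satisfying

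$$2\le\ell\le N,\qquad M\ge C\log N,\qquad b\ge(NMK)^{12},\qquad CKb\le n\le b^A.$$

Set $W=Mb$ and $Q=\lfloor b^{1/12}\rfloor\ge NMK$. Let $\mathbb F$ be the field of size $2^{Q^2}$.

We use Trevisan's extractor with a public *tag* that selects which outputs to produce.

**Lemma 2.1.** There is a seed set $\Sigma=\{0,1\}^{O(\log Q)}$ and a $\mathrm{poly}(n)$-time function $E(X,\alpha,\tau)\in\mathbb F$, for strings $X$ of at most $n$ bits, seeds $\alpha\in\Sigma$ and tags $\tau\in[4Q^5]$, with the following property.

Let $(s_i,\tau_i)$, for $i\le r\le Q^3$, be distinct pairs with $s_i\in[N]$. Let $X_1,\dots,X_r$ be arbitrarily correlated strings of fixed lengths. Let $B$ be an event such that $\Pr[B,\ X_i=x]\le2^{-Q^7}$ for all $i,x$. Draw uniform seeds $\alpha_1,\dots,\alpha_N$, independently of each other and of everything else. Then, conditioned on $B$,

$$\big((\alpha_s)_{s\le N},\ (E(X_i,\alpha_{s_i},\tau_i))_{i\le r}\big)$$

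is within total variation distance $Q^{-6}/\Pr[B]$ of uniform.

See Appendix A for the proof. We identify $\Sigma$ with a set of nonzero elements of $\mathbb F$.

## 3 Hierarchical lifelong learning with bounded memory

We follow the formulation of [1, Section 4]. The tasks $[N]$ form an unknown DAG with at most $\ell$ tasks on any path. Task $t$ has a set $P_t$ of at most $d$ parents and computes

$$f_t(x)=\phi_t\big(t,\ x,\ (s,f_s(x))_{s\in P_t}\big),$$

where $\phi_t$ belongs to a known class $\mathcal M$ of atomic modules. A module thus sees the task descriptor, the input, and the named outputs of its parents, all of which the sketches of [1] carry.

Each step presents $(t,x,f_t(x))$ for independent uniform $t\in[N]$ and $x\in\{0,1\}^n$. A learner keeps $S$ bits between steps. Its updates may be randomized, time-dependent and computationally unbounded. Let $T^*(S)$ be the least number of steps after which some such learner predicts the next label with probability at least $9/10$, for every hierarchy.

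### 3.1 The atomic modules

An input has three parts:

1. A *header* of at most $Q^3$ bits. It contains a string $\nu$ of $\lceil5\log_2Q\rceil$ bits and field elements $u_{t,0},u_{t,1},v_{t,P}$, for every task $t$ and every set $P$ of at most $d$ tasks.
2. A *short block* $X_P$ of $b$ bits for each of these $K$ sets.
3. A *long block* $X_*$ holding the remaining $n_0\ge n-(K+1)b$ bits.

A module is specified by a *secret* $\theta=(\alpha,p_0,p_1)$. Here $\alpha\in\Sigma$, and $p_0,p_1$ are polynomials in the $\mathbb F$-span of $u,u^2,\dots,u^M$. Given task $t$ and outputs $y_s\in\mathbb F^2$ for $s\in P$, the module computes a *long term* and a *short term*,

$$g_0=E(X_*,\alpha,(\nu,0))+\alpha v_{t,P}+p_0(u_{t,0}),$$

$$g_1=E(X_P,\alpha,(\nu,1))+\alpha v_{t,P}+p_1(u_{t,1}).$$

It returns $(g_0,g_1)+\mathrm{swap}(\sum_{s\in P}y_s)$, where swap exchanges the two coordinates.

**Claim 3.1.** Suppose $f_s$ is known for all $s\in P$, where $P$ contains neither $t$ nor a descendant of $t$. There is a polynomial-time *trial* that, with probability at least $1-2^{-Q}$, rejects if $P\ne P_t$ and returns $\theta_t$ otherwise. It can use either $M+2$ stored examples of $t$, or $2M+2$ streamed examples and $O(W)$ bits.

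Appendix B proves this and verifies tolerance to label noise, which [1] also assumes.

### 3.2 The tradeoff

**Theorem 3.2.** For this class of modules:

1. If $S\ge(1+\gamma)NMn$, then $\Omega(MN)\le T^*(S)\le(1+\gamma)MN$.
2. If $CW\le S\le(1-\gamma)NMn$, then

$$\Omega\!\left(MN\Big(\frac{\ell}{\log N}+\frac{N^{d+1}W}{S}\Big)\right)\le T^*(S)\le O\!\left(MN\Big(\ell+\frac{N^{d+1}W}{S}\Big)\right).$$

The upper bounds are achieved in polynomial time by full replay and by running the candidates of v1 in batches (Appendix B). The lower bounds follow from Lemmas 5.1 and 5.2.

**Remark 3.3.** If the DAG is known and $S\ge CMn$, we can replay groups of $\Theta(S/(Mn))$ tasks in topological order. This takes $O(MN\lceil NMn/S\rceil)$ steps. The jump in Theorem 3.2 is therefore caused by the hidden dependencies.

## 4 Arbitrary learners and the buffer game

Let a random variable $\sigma$ determine the DAG, and draw the secrets independently and uniformly. Assume that at most one directed path joins any two tasks. We count each task as its own ancestor.

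The two coordinates of a label give two *equations* in the secrets. Each ancestor contributes its long term to one equation and its short term to the other. Because of the swap, the long terms of a task and of its parent lie in different equations.

**Definition 4.1 (Buffer game).** At each step, an example of a uniformly random task arrives, and its $K+1$ blocks enter a buffer. A *player* then permanently discards blocks, leaving total length at most $S+b$.

Between steps, a *referee* may make announcements and *open* tasks. Its moves are determined by $\sigma$, the tasks seen so far, and the history of which blocks were kept. The open tasks must be closed under taking ancestors, and their parent sets are announced. The player learns about $\sigma$ only through the announcements.

**Definition 4.2 (Overload).** An equation of an unopened task is *live* on arrival. It dies if the player discards a block read by one of its terms while that term's task is unopened. An example is live if its task is unopened and one of its equations is live.

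An *overload* occurs if, after an arrival or a completed referee move, the live examples cannot be assigned to unopened ancestors of their tasks with at most $M$ examples per ancestor.

**Theorem 4.3 (Simulation).** Let $T\le Q^2$. For every $S$-bit learner and every referee, there is a player such that the learner predicts the $T$th label with probability at most

$$\Pr[\text{overload by step }T]+\Pr[\text{the }T\text{th task is open on arrival}]+o(1).$$

The proof is in Appendix C. It remains to design referees that prevent overload while leaving many tasks unopened.

## 5 Tasks with hidden dependencies

### 5.1 Searching for the parents

**Lemma 5.1.** If $S\ge W$, then $T^*(S)=\Omega\big(MN(1+N^{d+1}W/S)\big)$.

*Proof.* Make $\lfloor N/2\rfloor$ tasks sources, and open them initially. Give each other task an independent uniform set of $d$ sources as parents. There are $K_0=\binom{\lfloor N/2\rfloor}{d}$ choices.

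Play for $R=1+\lfloor NK_0W/(256S)\rfloor$ epochs of $\lfloor MN/8\rfloor$ steps, which is at most $Q^2$ steps in total. By Chernoff's bound, with probability $1-o(1)$ no task arrives more than $M/4$ times in any epoch.

Before each epoch, the referee considers each unopened $t$ and each possible parent set $P$. If more than $M/2$ examples of $t$ have $X_P$ or $X_*$ in the buffer, it *tests* $(t,P)$: it announces whether $P=P_t$, and opens $t$ if so. Every unopened task then has at most $3M/4$ live examples during the epoch, so there is no overload.

A test requires more than $M/4$ blocks $X_P$ from examples of $t$, or more than $M/4$ long blocks from examples of $t$. The long blocks of $t$ support at most $K_0$ tests, and $n_0\ge K_0b$. Each test can therefore be charged $W/4$ separate bits of the buffer. There are at most $8S/W$ tests before each epoch and none before the first, so at most $NK_0/32$ in total.

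At most $N/16$ tasks receive more than $K_0/2$ tests. Each of the first $\lfloor K_0/2\rfloor$ tests on a task succeeds with conditional probability at most $2/K_0$, so these tests open at most $N/16$ tasks in expectation. The expected open fraction is thus at most $5/8$. Theorem 4.3 bounds the accuracy at every step of these epochs by $5/8+o(1)$. ∎

### 5.2 Climbing a hidden hierarchy

**Lemma 5.2.** If $W\le S\le(1-\gamma)NMn$, then $T^*(S)=\Omega(\ell MN/\log N)$.

The rest of this section proves the lemma. Put $\epsilon=\gamma/100$ and $L=\lceil C_1\log N\rceil$, with $C_1$ sufficiently large in terms of $\gamma$. Define

$$w=\lceil2N/\ell\rceil,\qquad \lambda=N/w\in[\ell/3,\ell/2],$$

$$R=\Big\lfloor\frac{\epsilon^3\lambda}{4L}\Big\rfloor,\qquad Y=LRw\le\frac{\epsilon^3N}{4}.$$

If $R=0$, then $\ell=O(\log N)$ and Lemma 5.1 suffices. Otherwise, we play for $R$ epochs of $\lfloor\epsilon MN/2\rfloor$ steps, again at most $Q^2$ in total.

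**The hierarchy.** Take $w$ *tracks*, each a copy of $(0,\lambda]$. Place each task independently and uniformly in their union. Its parent is the nearest task to its left on the same track, if there is one. Chernoff bounds give the following with probability $1-o(1)$:

- **(G1)** Every interval of length $r\ge L$ within a track contains between $(1-\epsilon)r$ and $(1+\epsilon)r$ tasks.
- **(G2)** No task arrives more than $\epsilon M$ times in any epoch.

For (G1), apply the bound with tolerance $\epsilon/2$ to intervals with integer endpoints, and round. In particular, (G1) makes the height at most $\ell$. We fix the player's coins and a task sequence satisfying (G2). We do not condition on (G1).

The *load* $a_t$ is the number of long blocks from examples of $t$ in the buffer at the start of the current epoch, divided by $M$. Loads start at zero and increase by at most $\epsilon$ per epoch. Since $C$ is large,

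$$\sum_ta_t\le\frac{S+b}{Mn_0}\le(1-50\epsilon)N.\tag{1}$$

**The referee.** Each track $c$ has a frontier $z_c$, initially zero. A *probe* announces the location of every task $t$ that lies on some track $c$ at a position at most $z_c+L(1+a_t)$. Such a task is *exposed*. Given the announcements, the unexposed tasks are independent, and each is uniform on the region not yet probed for it.

A window $(z_c,z_c+r]$ is *crowded* if either of the following holds:

- **(a)** $r\le L$, and the total load in the window exceeds $1-\epsilon$ times its number of tasks.
- **(b)** $r\ge L$ is an integer, and the expected load in the window, given the announcements, exceeds $(1-4\epsilon)r$.

After a probe, both conditions are determined by the announcements and the loads. Acting on them reveals nothing further.

Before each epoch, the referee advances every frontier by $L$ and probes. While a crowded window exists, it chooses one by a fixed rule using only this public information, *jumps* that frontier to the window's right end, and probes again. Finally, it opens all tasks at or behind the frontiers.

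Each jump of type (a) passes a task. Each jump of type (b) starts inside a track and has length at least $L$. Hence there are at most $4N$ probes in the whole game.

Let $Z=\sum_c\min(z_c,\lambda)$. Let $\Lambda$ be the sum of the loads that the exposed tasks had when first exposed. Call a probe *early* if $Z\le\epsilon N/2$ when it is made. Before and after an early probe, every unexposed task has an unprobed region of length at least

$$N-Z-wL(1+\epsilon R)\ge(1-\epsilon)N.\tag{2}$$

**Claim 5.3.** With probability $1-o(1)$, the following hold after every early probe:

1. For every track and integer $r\in[L,2N]$, the load in $(z_c,z_c+r]$ is within $\epsilon r$ of its conditional expectation.
2. $\Lambda\le(1-47\epsilon)Z+2Y$.

*Proof.* An unexposed task that can lie in such a window has $a_t\le r/L$. By (1) and (2), the unexposed tasks contribute expected load at most $(1-49\epsilon)r$. Their contributions are independent, with total variance at most $r^2/L$. Bernstein's inequality bounds the deviation probability by $2e^{-\epsilon^2L/3}$. A union bound proves part 1.

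For part 2, consider the probes before any epoch other than the first. The region probed for any one task grows by at most the increase in $Z$ plus $\epsilon Lw$. Before the first epoch, all loads are zero. By (1) and (2), the sum $D$ of the conditional expected increments of $\Lambda$ therefore satisfies

$$D\le\frac{1-50\epsilon}{1-\epsilon}(Z+\epsilon Y).$$

Each increment is a sum of conditionally independent Bernoulli variables with weights at most $R$. Since $e^x-1\le(1+\epsilon)x$ on $[0,\epsilon]$, the process

$$\exp\!\big((\epsilon/R)(\Lambda-(1+\epsilon)D)\big)$$

is a nonnegative supermartingale. By the maximal inequality, $\Lambda\le(1+\epsilon)D+RL$ holds at all times, except with probability $e^{-\epsilon L}$. This gives part 2. ∎

By (1), windows longer than $2N$ are never crowded.

**Claim 5.4.** If (G1) and the conclusions of Claim 5.3 hold, then every probe is early.

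*Proof.* The first probe is early. Suppose all probes so far were early, and consider the moment after the latest one.

A task exposed with load $a$ is at most $L(1+a)$ ahead of its frontier. It is passed within $a+2$ further epochs. Up to and including that time, its load is at most

$$(1+\epsilon)a+2\epsilon.\tag{3}$$

Every window jumped so far had load at least $1-6\epsilon$ times its number of tasks. This is immediate for type (a). For type (b), the load was at least $(1-5\epsilon)r$ and the number of tasks was at most $(1+\epsilon)r$.

Let $J$ be the number of tasks passed by jumps. They are all exposed, so (3) gives

$$(1-8\epsilon)J\le(1+\epsilon)\Lambda.$$

The regular advances pass at most $2Y$ tasks. Thus (G1) gives $(1-\epsilon)Z\le2Y+J$. Combining these bounds with Claim 5.3,

$$Z\le3Y+(1+11\epsilon)\Lambda\le(1-36\epsilon)Z+6Y.$$

It follows that both $Z$ and $\Lambda$ are at most $Y/\epsilon$.

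Now consider the next move. A regular advance or a jump of type (a) adds at most $Y$ to $Z$. For a crowded window of type (b), use (3) on the exposed tasks and the expectation bound from Claim 5.3 on the others:

$$(1-4\epsilon)r<(1+\epsilon)\Lambda+2\epsilon(1+\epsilon)r+(1-49\epsilon)r.$$

Hence $r\le\Lambda/\epsilon\le Y/\epsilon^2$. In every case, the next probe has $Z\le2Y/\epsilon^2\le\epsilon N/2$. ∎

*Proof of Lemma 5.2.* Work on the events above. At most $(1+\epsilon)Z\le\epsilon N$ tasks are ever opened. We show that there is no overload.

After the referee finishes a move, consider the first $k$ unopened tasks on a track. Let the last be at distance $r'$ from the frontier. We claim that their total load is at most $(1-\epsilon)k$. If $r'\le L$, this holds because (a) fails. Otherwise, put $r=\lceil r'\rceil$. Since (b) fails, their load is at most $(1-3\epsilon)r$, while (G1) gives $k\ge(1-2\epsilon)r$. This proves the claim.

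Next let $t$ be unopened during an epoch other than the first. By (G1), the latest regular advance passed a task to the left of $t$. So $t$ and its parent were both unopened in all earlier epochs. Their long terms lie in different equations. Consequently, every old example of $t$ whose long block was discarded before this epoch is dead.

Throughout any epoch, the first $k$ unopened tasks on a track therefore have at most $(1-\epsilon)kM+\epsilon kM=kM$ live examples. Assigning these greedily from left to right shows that there is no overload.

Theorem 4.3 now bounds the learner's accuracy by $\epsilon+o(1)$ throughout the first $R\lfloor\epsilon MN/2\rfloor=\Omega(\ell MN/\log N)$ steps. ∎

## 6 Discussion and Future Work

Learning one level at a time is essentially optimal in the worst case until there is room for full replay. No choice of sketch, routing rule or training method changes this.

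Our class is constructed for the lower bound, and its inputs are a large polynomial in $N$ and $M$. We do not know whether the same threshold holds for natural modules with short inputs, such as Boolean gates. We also leave open whether the factor $\log N$ in Theorem 3.2 can be removed.

## Appendix A: The extractor

*Proof of Lemma 2.1.* This is Trevisan's reconstruction argument, which does not need the outputs to come from a single source. We use two standard ingredients from [11].

- **Codes.** For every $\delta>0$, there is a binary code $\mathrm{Enc}$ on $n$-bit messages, of length $2^e=\mathrm{poly}(n,1/\delta)$ and computable in that time. Every string agrees with at most $\delta^{-2}$ codewords on a $1/2+\delta$ fraction of positions.
- **Nisan–Wigderson designs.** For $1\le c\le e$ and every $m$, there are $m$ subsets of $[\kappa]$ of size $e$ with pairwise intersections at most $c$, where $\kappa=O(m^{1/c}e^2/c)$. They are computable in time $\mathrm{poly}(2^\kappa,m)$.

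Take $\delta=Q^{-11}/2$, $m=4Q^7$ and $c=\lfloor\log_2Q\rfloor$. Then $e,\kappa=O(\log Q)$. Set $\Sigma=\{0,1\}^\kappa$, and index the design sets as $I_{\tau,j}$ with $j\le Q^2$. Bit $j$ of $E(X,\alpha,\tau)$ is the bit of $\mathrm{Enc}(X)$ at position $\alpha|_{I_{\tau,j}}$, where $X$ is padded with zeros.

The tuple in the lemma has at most $Q^5$ output bits. Any two of them read at most $\log_2Q$ common bits of $(\alpha_1,\dots,\alpha_N)$.

Fix a statistical test. Call $(x_1,\dots,x_r)$ *bad* if the test has advantage greater than $Q^{-6}/2$ on these fixed strings. For a bad tuple, the hybrid argument gives a predictor for some output bit, from the seeds and earlier output bits, with success at least $1/2+\delta$. The predictor is the test with its remaining inputs fixed, possibly negated.

Fix the seed bits that this output does not read, preserving the success probability. Each earlier output bit now has a truth table of at most $Q$ bits. So some $\mathrm{Enc}(x_i)$ has agreement at least $1/2+\delta$ with a string described by the test and $O(Q^6)$ further bits.

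By list decoding, every bad tuple has a member in one fixed set of $2^{O(Q^6)}$ strings. Therefore

$$\Pr[B,\ \text{bad}]\le r\,2^{O(Q^6)-Q^7}\le Q^{-6}/2.$$

The other tuples contribute advantage at most $Q^{-6}/2$, which proves the lemma. ∎

## Appendix B: Trials and upper bounds

*Proof of Claim 3.1.* Subtract $\mathrm{swap}(\sum_{s\in P}f_s(x))$ from $M+2$ labels. For each $\alpha\in\Sigma$, also subtract $E(X_P,\alpha,(\nu,1))+\alpha v_{t,P}$ from the second coordinate. Check whether the resulting values fit a polynomial $p_1$ at the points $u_{t,1}$. Reject if no seed passes. Otherwise, use the seed found to interpolate $p_0$ from the first coordinates of $M$ examples, either stored or fresh.

The true pair $(P_t,\alpha_t)$ passes. It determines both polynomials whenever the evaluation points are distinct and nonzero.

For any other pair, the tested value is $\alpha_tv_{t,P_t}-\alpha v_{t,P}$ plus a quantity that does not read any $v_{t,\cdot}$. Seeds are nonzero, so this value is uniform and independent of $u_{t,1}$. The pair passes with probability at most $|\mathbb F|^{-2}$. The total failure probability is $O(|\Sigma|+M^2)/|\mathbb F|\le2^{-Q}$.

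The streaming version stores only headers, the blocks $X_P$ and $O(M)$ field elements, which takes $O(W)$ bits. ∎

**Label noise.** Given the true parents, use $10M$ examples for each coordinate, and suppose an adversary corrupts up to $M$ labels. Replace interpolation by Berlekamp–Welch decoding, requiring $9M$ agreements. The true seed still gives the true polynomials. A wrong seed passes only if some polynomial fits $8M$ of the $10M$ original uniform values, which has probability at most $2^{10M}|\mathbb F|^{-7M}$. So the module is recovered exactly under a constant rate of corruption.

*Proof of the upper bounds in Theorem 3.2.* Proceed in phases. In each phase, run a trial on every untried pair $(t,P)$ such that $t$ is unlearned and all of $P$ was learned before the phase began. The learned set stays closed under ancestors, so Claim 3.1 applies. If no trial fails, all tasks are learned within $\ell$ phases. There are at most $NK$ possible trials, so a union bound makes the failure probability $o(1)$.

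For part 1, $\lfloor(1+\gamma)MN\rfloor$ steps supply $M+2$ examples of every task with probability $1-o(1)$. Store these and run all trials on them. The examples and bookkeeping occupy

$$N(M+2)(n+2Q^2)+O(W)\le(1+\gamma)NMn$$

bits.

For part 2, run the streaming trials in batches of size $m=\Theta(S/W)$. The learned secrets and bookkeeping need only $O(Q^3)$ further bits. There are at most $\ell+NK/m$ batches. With probability $1-o(1)$, every batch finishes within $4MN$ steps. ∎

## Appendix C: The simulation

We prove Theorem 4.3. By averaging, fix the learner's coins. The player will run the learner on simulated data.

### C.1 The ideal process

The *view* $V$ consists of the learner's state $\omega$, the contents of the buffer, and a history $H$. The history records:

- all tasks, headers, labels and announcements;
- the ordered list of names of the blocks kept at each step;
- the secrets of the open tasks;
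- the value of each open task's term on each example, recorded as soon as the task is open and the block read by that term is in the buffer.

Consider a live equation. Its terms from open tasks have been recorded, and its terms from unopened tasks read only blocks still in the buffer. Given $(\sigma,V)$, it therefore says

$$\text{a linear form in the unopened polynomials' coefficients}=\text{a known function of the unopened seeds}.\tag{4}$$

The ideal process has three operations.

**Arrival.** Draw a uniform input. If the task is open, compute its label. Otherwise, draw a uniform label in $\mathbb F^2$.

**Opening.** When the referee opens a set $O$, draw its secrets uniformly among the solutions of the previously live equations of tasks in $O$. The player knows these equations because the parent sets have been announced. If there is no solution, choose arbitrarily.

**Discarding.** After an arrival, update $\omega$ and select the blocks to keep, one at a time. Let $U_i$ consist of the updated $\omega$, the history, and the names and values of the first $i$ selected blocks. Call an unselected block in the buffer *predictable* if its actual value has conditional probability greater than $2^{-Q^7}$ given $U_i$. Select the first predictable block. If there is none, stop and discard all unselected blocks.

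These conditional probabilities refer to the ideal process, so the rule is defined inductively. The process uses $\sigma$ only through announcements, which are determined by $\sigma$ and the earlier history and are then recorded. Consequently,

$$\sigma\text{ is independent of }V\text{ given }H.\tag{5}$$

### C.2 The buffer fits

Condition on $\sigma$. There are at most $Q^2$ steps and $Q^3$ blocks in total. The history can be described in $O(Q^5\log Q)$ bits, since the announcements are determined by its other entries.

Each selected value can be described in $Q^7$ bits, by its index among the predictable values at that stage. So there are at most $2^{S+2Q^{10}}$ possible views after any given step.

The blocks are uniform and independent of $\sigma$. A view that specifies more than $S+b$ of their bits has probability at most $2^{-S-b}$. Since $b\ge Q^{12}$, the buffer bound holds throughout with probability $1-o(1)$.

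Our player follows the ideal process, and discards everything from then on if the bound ever fails. This changes all probabilities by $o(1)$.

### C.3 The live equations are independent

Say that a run *fails* if two headers share the same $\nu$, or if the linear forms in (4) ever become dependent. Failure is determined by $(\sigma,H)$. We claim that, in the ideal process,

$$\Pr[\text{failure}]\le\Pr[\text{overload}]+o(1).\tag{6}$$

A repeated $\nu$ has probability at most $1/Q$. Now fix $\sigma$ and the task sequence. Consider any open set and any collection of equations whose examples can be assigned as in Definition 4.2.

Give distinct exponents in $[M]$ to the examples assigned to each task. Match each equation to the coefficient with its example's exponent, in whichever polynomial of the assigned task occurs in that equation. Distinct equations receive distinct coefficients.

In the resulting square matrix, different rows involve disjoint header variables. The nonzero entries in any row are distinct monomials. Hence the monomial given by the matching cannot cancel in the determinant.

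The determinant has degree at most $2NM^2$. By the Schwartz–Zippel lemma, it vanishes with probability at most $2NM^2\,2^{-Q^2}$. There are at most $2^N(2T+1)^{2NM}=2^{O(Q\log Q)}$ choices of open set and collection. A union bound proves (6).

### C.4 Comparison with the real process

The *real process* uses true labels and secrets, with the same bookkeeping and the same selection rule. Extend that rule arbitrarily to views that the ideal process never produces.

At any moment, let $\mathcal R$ be the real law of $(\sigma,V,\theta)$, restricted to runs that have not failed. Define $\mathcal I$ from the ideal process in the same way, drawing the unopened secrets uniformly among the solutions of the live equations. Both are sub-probability measures, and initially they are equal.

Under $\mathcal I$, the unopened seeds are uniform given $(\sigma,V)$. Indeed, the forms in (4) are independent, so every choice of seeds has equally many solutions.

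We apply each real operation to $\mathcal I$ and compare the result with the next ideal law.

**Arrival is exact.** This is immediate for an open task. For an unopened task, the two new forms are independent of each other and of the old forms unless the run fails. The true label is therefore uniform. Conditioning on it leaves the secrets uniform among the solutions of the enlarged system.

**Opening is exact.** The equations of tasks in $O$ involve no unopened secrets outside $O$. Unless the run fails, the other equations have independent forms in the coefficients that remain unopened. They thus have equally many solutions for every value of the secrets of $O$. Those secrets have exactly the law used by the player, and the remaining secrets have the required conditional law.

**Discarding is almost exact.** Updating $\omega$ does not affect the conditional law of the secrets given $\sigma$, the history and the buffer. Fix $\sigma$ and a value of $U_i$ in a run that has not failed. Let $B$ be the event that selection stops at this stage.

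Given $B$, the real operation leaves the secrets distributed as follows. Draw the discarded blocks from their conditional law, draw independent uniform seeds, and then solve all previously live equations uniformly for the coefficients.

The next ideal law has the same description, except that the dying equations receive independent uniform right-hand sides. This uses the independence of the forms. The surviving equations do not depend on the discarded blocks.

Each dying right-hand side is a function of the new view, $\sigma$ and the seeds, plus a nonempty sum of extractor outputs on discarded blocks under unopened seeds. These outputs have distinct task–tag pairs, and each occurs in only one equation. There are at most $2NT\le Q^3$ of them.

By the stopping rule and (5), each discarded block $X$ satisfies

$$\Pr[B,\ X=x\mid U_i,\sigma]\le2^{-Q^7}\qquad\text{for all }x.$$

Lemma 2.1 therefore bounds the distance between the two conditional laws by $Q^{-6}/\Pr[B\mid U_i,\sigma]$. Weight this by the probability of $B$, average over $(U_i,\sigma)$, and sum over the at most $Q^3+1$ stages. The discarding operation contributes error $O(Q^{-3})$.

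Applying an operation and removing failed runs cannot increase $L_1$ distance. After $T\le Q^2$ steps, we obtain

$$\|\mathcal R-\mathcal I\|_1=O(1/Q).$$

In the ideal process, the learner predicts an unopened task's label with probability $|\mathbb F|^{-2}$. Its real success probability is thus at most the ideal probability of failure, plus the ideal probability that the task is open, plus $o(1)$. Together with (6), this proves Theorem 4.3. ∎
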